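# A sharp converse to the spectral bound for the maximum cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Ameur and Neto strengthened the semidefinite bound for maximum cut by means of distances from $\{-1,1\}^n$ to eigenspaces. We ask how large a cut must exist when their bound, taken at the optimal semidefinite diagonal, is at least $1-\varepsilon$ times the total weight. All weights are nonnegative. As $\varepsilon\to0$, the worst-case uncut fraction is asymptotic to $\sqrt{18\varepsilon/\ln(1/\varepsilon)}$ on regular graphs, and to $\sqrt{6\varepsilon/\ln(1/\varepsilon)}$ on regular graphs whose optimal diagonal is constant. On general graphs it is asymptotic to $\frac2\pi\sqrt\varepsilon$, and the worst-case ratio of the bound is exactly the Goemans–Williamson constant. If each node of a regular graph is split in two, a different diagonal determines the uncut fraction within a factor 10.

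**Keywords:** maximum cut, spectral bounds, semidefinite programming, Cheeger inequalities

## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ nodes, none isolated, with positive edge weights. Write $W$ for its weight matrix, $w(E)$ for its total weight and $w^*$ for the maximum weight of a cut. We call $G$ *regular* if the weighted degrees $\deg_i=\sum_jw_{ij}$ are all equal.

For $u\in\mathbb R^n$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W+\mathrm{Diag}(u)$. Let $d_j$ be the Euclidean distance from $\{-1,1\}^n$ to the span of the first $j$ eigenvectors. Ben-Ameur and Neto [2] proved that

$$w^*\le U(u):=\frac12w(E)+\frac14\sum_iu_i-\frac n4\lambda_1-\frac14\sum_{j=1}^{n-1}d_j^2(\lambda_{j+1}-\lambda_j).\tag{1}$$

If the last sum is dropped and the rest is minimized over $u$, one gets the semidefinite bound $U_{SDP}$ [5, 7]. We call the minimizer the *optimal diagonal*; it is unique up to adding a constant. As in [2], $UA$ denotes the value of (1) at this diagonal. Set

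$$\varepsilon_0(G)=1-\frac{U_{SDP}}{w(E)},\qquad \varepsilon(G)=1-\frac{UA}{w(E)},\qquad \gamma(G)=1-\frac{w^*}{w(E)},$$

so that $0\le\varepsilon_0(G)\le\varepsilon(G)\le\gamma(G)$.

Goemans and Williamson [7] showed that $\gamma\le\frac2\pi\arcsin\sqrt{\varepsilon_0}$ when $\varepsilon_0\le0.15$. Odd cycles give equality, so this square root cannot be avoided by the semidefinite bound. Yet on every odd cycle in the experiments of [2], $UA$ exceeds $w^*$ by less than $0.08$. *Do the distances $d_j$ remove the square root?* For a class $\mathcal C$ of graphs, this asks for the behaviour of

$$\Gamma_{\mathcal C}(\varepsilon)=\sup\{\gamma(G): G\in\mathcal C,\ \varepsilon(G)\le\varepsilon\}.$$

**Proposition 1.1.** *As $\varepsilon\to0$:*

1. *for the class of regular graphs, $\Gamma(\varepsilon)\sim\sqrt{18\,\varepsilon/\ln(1/\varepsilon)}$;*
2. *for the class of regular graphs with constant optimal diagonal, $\Gamma(\varepsilon)\sim\sqrt{6\,\varepsilon/\ln(1/\varepsilon)}$.*

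*Both statements remain true if the classes are restricted to unweighted graphs.*

The second class contains all vertex-transitive graphs. Without regularity, the logarithmic gain disappears.

**Proposition 1.2.** *For the class of all graphs, or of all unweighted graphs, $\Gamma(\varepsilon)\sim\frac2\pi\sqrt\varepsilon$ as $\varepsilon\to0$. Over either class, the infimum of $w^*/UA$ is the Goemans–Williamson constant $\alpha_{GW}=0.878\ldots$*

The square root can nevertheless be removed by changing both the graph and the diagonal.

**Proposition 1.3.** *Let $G$ be regular. Split each node into two twins, sharing each edge weight equally among the four resulting edges. This preserves $w(E)$ and $w^*$. Let $u$ equal $-\frac38$ of the new degree on one twin of each pair and $+\frac38$ of it on the other. Then, in the new graph,*

$$\tfrac1{10}\gamma(G)\le1-\frac{U(u)}{w(E)}\le\gamma(G).$$

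A correction of $U_{SDP}$ by a single distance is due to Malik et al. [10]; see also [11]. It shows that $UA<U_{SDP}$ whenever $w^*<U_{SDP}$. The bound (1) was extended to quadratic programs in [3] and to max $k$-cut in [1]. We have not found a worst-case converse in this literature.

The closest earlier inequality is that of Kwok, Lau, Lee, Oveis Gharan and Trevisan [9, Proposition 3.2]. It bounds a conductance by $O\big(k(\mathcal R(f)+\|f-g\|\sqrt{\mathcal R(f)})\big)$, where $\mathcal R$ is the Rayleigh quotient and $g$ is a $k$-step approximation of $f$. Our Lemma 3.1 combines their idea with the threshold rounding of Trevisan [12]. We obtain the sharp constant from the eigenvalue equation, and the logarithm by applying the lemma at all scales.

Our results concern the strength of (1), not its cost. Computing $d_{n-1}$ is NP-hard [2], and under the Unique Games Conjecture no polynomial-time bound improves the order $\sqrt\varepsilon$ on general graphs [8].

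Section 2 reformulates the bound. Sections 3 and 4 prove the two halves of Proposition 1.1. Section 5 proves Propositions 1.2 and 1.3, and Section 6 lists what remains open.

## 2 Reformulations of the bound

Let $\mathcal E_t$ be the span of the eigenvectors of $W+\mathrm{Diag}(u)$ with eigenvalue at most $t$, and let $d(t)$ be its distance to $\{-1,1\}^n$. For any $t_0\le\lambda_1$,

$$n\lambda_1+\sum_jd_j^2(\lambda_{j+1}-\lambda_j)=nt_0+\int_{t_0}^\infty d(t)^2\,dt.\tag{2}$$

We normalize the optimal diagonal $u$ so that $\lambda_1=0$, and put $M=W+\mathrm{Diag}(u)$. By semidefinite duality, $u$ is characterized by

$$M\succeq0\quad\text{and}\quad MZ=0\ \text{ for some }Z\succeq0\text{ with unit diagonal}.\tag{3}$$

The matrices $Z$ in (3) are the optimal solutions of the semidefinite relaxation. In particular $u_i=-\sum_jw_{ij}z_{ij}$ for any one of them, so $u$ is unique and $u_i\le\deg_i$. Also $u_i>0$, because $M\succeq0$ and row $i$ is nonzero. Finally,

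$$U_{SDP}=\frac12w(E)+\frac14\sum_iu_i,\qquad U_{SDP}-UA=\frac14\int_0^\infty d(t)^2\,dt.\tag{4}$$

It is convenient to normalize by the degrees. Put $\mu_i=\deg_i/(2w(E))$ and $\langle f,g\rangle=\sum_i\mu_if_ig_i$, with norm $\|\cdot\|$. With $D=\mathrm{Diag}(\deg)$, define

$$Q=\tfrac12(I+D^{-1}W),\qquad q_i=\tfrac12\Big(1-\frac{u_i}{\deg_i}\Big),\qquad S=\tfrac12D^{-1}M=Q-\mathrm{Diag}(q).$$

These operators are self-adjoint for $\langle\cdot,\cdot\rangle$. We have $0\le q_i\le\frac12$, $\langle q,\mathbf 1\rangle=\varepsilon_0$ and $0\preceq S\preceq Q\preceq I$. If $(i,j)$ is a random ordered edge, chosen with probability $w_{ij}/(2w(E))$, then

$$\langle f,Qg\rangle=\tfrac14\,\mathbb E\,(f_i+f_j)(g_i+g_j).\tag{5}$$

Let $h(t)$ be the squared $\|\cdot\|$-distance from $\{-1,1\}^n$ to the span of the eigenvectors of $S$ with eigenvalue at most $t$. Define

$$\bar\varepsilon(G)=\varepsilon_0(G)+\int_0^1h(t)\,dt.$$

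By (4), $\bar\varepsilon(G)=\varepsilon(G)$ when $G$ is regular.

For positive integers $m_1,\dots,m_n$, the graph $G^m$ is obtained by replacing node $i$ with a class $C_i$ of $m_i$ twins. Each pair in $C_i\times C_j$ receives the weight $w_{ij}/(m_im_j)$. Node splitting is also used in [4], to study exactness of the relaxation.

**Lemma 2.1.** *The graphs $G^m$ and $G$ have the same $w(E)$, $w^*$ and $U_{SDP}$. The optimal diagonal of $G^m$ is $u_i/m_i$ on $C_i$. The corresponding matrix $M^m$ acts as $\mathrm{Diag}(m)^{-1}M$ on vectors constant on classes, and as the scalar $u_i/m_i$ on zero-sum vectors supported in $C_i$.*

*Proof.* The quadratic form of the new weight matrix at $x$ is $\bar x^tW\bar x$, where $\bar x$ is the vector of class means. This form is affine in each $\bar x_i$, so its minimum on $[-1,1]^n$ is attained at a sign vector. Hence $w^*$ is unchanged. The action of $M^m$ follows by direct computation. It shows that $M^m\succeq0$ and that $M^m$ annihilates the lift of $Z$. Now apply (3) and (4). ∎

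**Lemma 2.2.** *Let $\delta>0$.*

1. *If $G$ has rational weights, there is an unweighted graph $H$ with $\varepsilon(H)\le\varepsilon(G)$ and $|\gamma(H)-\gamma(G)|<\delta$.*
2. *For any $G$, there is an unweighted regular graph $H$ with $\varepsilon(H)<\bar\varepsilon(G)+\delta$ and $|\gamma(H)-\gamma(G)|<\delta$. If $G$ has rational weights and $q$ is constant, $H$ can be chosen with constant optimal diagonal.*

*Proof.* 1. Scale the weights to integers and take a large prime $r$. The nodes of $H$ are the triples $(i,a,b)\in V\times\mathbb Z_r^2$. Join $(i,a,b)$ to $(j,a',b')$ when $b+b'-aa'\in\{0,\dots,w_{ij}-1\}$.

The $(i,j)$ block of the adjacency matrix is a sum of $w_{ij}$ symmetric point–line incidence matrices $B$, each $r$-regular. Counting common neighbours gives $B^2=rI+J-I_r\otimes J_r\preceq rI+J$, where $J$ denotes an all-ones matrix. So the adjacency matrix acts as $rW$ on vectors depending only on $i$, and has norm $O(\sqrt r)$ on their orthogonal complement.

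As all $u_i$ are positive, (3) shows that $ru_i$ is the optimal diagonal of $H$ for large $r$. The quantities $w(E)$ and $U_{SDP}$ are multiplied by $r^3$. Lifting eigenvectors gives $d_H(rt)^2\le r^2d(t)^2$, so $\varepsilon(H)\le\varepsilon(G)$ by (4). The norm estimate gives $w^*(H)=r^3w^*+O(r^{5/2})$. Note that regularity and constancy of the optimal diagonal pass from $G$ to $H$.

2. The optimal diagonal is continuous in the weights, since it is locally bounded, unique and defined by the closed condition (3). The spectral projections of $S$ are continuous at every $t$ that is not an eigenvalue. Hence $\bar\varepsilon$ is continuous by dominated convergence, and we may assume that the weights are rational.

Take $m$ proportional to the degrees. Then $G^m$ is regular, and its operator $S$ acts as that of $G$ on vectors constant on classes. Thus $\varepsilon(G^m)\le\bar\varepsilon(G)$. If $q$ is constant, so is $u_i/m_i$. Apply part 1 to $G^m$. ∎

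## 3 Lower bound on the maximum cut

**Lemma 3.1.** *Let $t>0$ and $0<\eta<1$. Put $h=h(t)$ and $T=t+\varepsilon_0+\|q\|\sqrt h$. Then*

$$\gamma\le\frac{\sqrt{3Th}}{1-\eta}+\frac{2T}{\eta}+\sqrt{\varepsilon_0h}.$$

*Proof.* Let $x$ be a sign vector attaining $h(t)$, and let $y$ be its projection on the corresponding subspace. Then $\|x-y\|^2=h$ and $\|Sy\|\le t$. Put $\rho_i=(1-|y_i|)_+$, so that $\|\rho\|^2\le h$. Define

$$\varphi(s)=\mathrm{sign}(s)\big(1-(1-|s|)_+^3\big),\qquad \varphi'(s)=3(1-|s|)_+^2.$$

Since $|\varphi|\le1$ and $|y_i|\le1+|x_i-y_i|$,

$$\langle\varphi(y),Qy\rangle=\langle\varphi(y),Sy\rangle+\langle\varphi(y),\mathrm{Diag}(q)y\rangle\le T.$$

For an edge $(i,j)$, let $\Delta=|y_i+y_j|$, and let $\kappa$ be the mean of $\varphi'$ on the segment from $-y_j$ to $y_i$. As $\varphi$ is odd, $\varphi(y_i)+\varphi(y_j)=\kappa(y_i+y_j)$. So (5) gives

$$\mathbb E\,\kappa\Delta^2\le4T.\tag{6}$$

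We bound $\kappa$ in three cases.

- If $y_iy_j\le0$, then $\varphi'$ is convex on the segment, so $\kappa\le\frac32(\rho_i^2+\rho_j^2)$.
- If $y_iy_j>0$ and $\Delta\le\eta$, then $\rho_i,\rho_j\ge1-\eta$, so $\kappa\le3\le\frac32(\rho_i^2+\rho_j^2)/(1-\eta)^2$.
- If $\Delta>\eta$, then $\kappa\le\kappa\Delta^2/\eta^2$.

Hence $\mathbb E\kappa\le3h/(1-\eta)^2+4T/\eta^2$. By (6) and the Cauchy–Schwarz inequality,

$$\tfrac12\mathbb E\,\kappa\Delta\le\sqrt{T\,\mathbb E\kappa}\le\frac{\sqrt{3Th}}{1-\eta}+\frac{2T}\eta.\tag{7}$$

Now draw $\tau$ uniformly in $[0,1]$. Put $\xi_i=\mathrm{sign}(y_i)$ if $|\varphi(y_i)|>\tau$, and $\xi_i=0$ otherwise. Nodes with $\xi_i\neq0$ receive the sign $\xi_i$. The others receive their sign from an independent random hyperplane rounding of $Z$.

Given $\tau$, an edge with $(\xi_i,\xi_j)\ne(0,0)$ is uncut with probability $\frac12|\xi_i+\xi_j|$. The mean of this quantity over $\tau$ is $\frac12|\varphi(y_i)+\varphi(y_j)|=\frac12\kappa\Delta$. So these edges contribute at most (7).

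An edge with $\xi_i=\xi_j=0$ is uncut with probability

$$\tfrac2\pi\arcsin\sqrt{(1+z_{ij})/2}\le\sqrt{(1+z_{ij})/2}.$$

For a random edge, $\mathbb P(\xi_i=0)=\mathbb E\rho_i^3\le h$ and $\mathbb E(1+z_{ij})/2=\varepsilon_0$. By Cauchy–Schwarz, these edges contribute at most $\sqrt{\varepsilon_0h}$. ∎

*Proof of the upper estimates in Proposition 1.1.* Let $G$ be regular with $\varepsilon(G)\le\varepsilon$. Then $\varepsilon_0\le\varepsilon$ and $\int_0^1h\le\varepsilon$. As $h$ is nonincreasing, $h(t)\le\varepsilon/t$. We may assume that $\gamma\ge\sqrt{\varepsilon/\ln(1/\varepsilon)}$.

Put $a=1$ if the optimal diagonal is constant, and $a=\frac23$ otherwise. Fix $0<\eta<\frac1{12}$ and consider

$$\varepsilon^{a-\eta}\le t\le\varepsilon^{1/2+\eta}.$$

If $a=1$, then $\|q\|\sqrt h\le\varepsilon_0=o(t)$. If $a=\frac23$, then $\|q\|^2\le\varepsilon_0$, so $\|q\|\sqrt h\le\varepsilon/\sqrt t\le\varepsilon^{3\eta/2}t$. In both cases $T=(1+o(1))t$, $T=o(\gamma)$ and $\varepsilon_0=o(t)$, uniformly in $t$ and $G$. Lemma 3.1 therefore gives

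$$h(t)\ge(1-o(1))(1-\eta)^2\frac{\gamma^2}{3t}.$$

Integrating over the range of $t$,

$$\varepsilon\ge(1-o(1))(1-\eta)^2\,\frac{\gamma^2}3\Big(a-\frac12-2\eta\Big)\ln\frac1\varepsilon.$$

Let $\eta\to0$. The constant $3/(a-\frac12)$ equals $6$ or $18$. ∎

## 4 Graphs attaining the lower bound

The bound (1) may use a different sign vector at each level $t$. To exploit this, we combine many folded copies of one odd cycle, each supplying a good sign vector for one level.

**Lemma 4.1.** *For large odd $p$ there is a graph $G_p$ with rational weights and constant $q$ such that*

$$\gamma(G_p)\ge\frac1p,\qquad\bar\varepsilon(G_p)\le\frac{\ln p+O(1)}{3p^2}.$$

*Proof.* For even $k$ with $2\le k\le p-1$, let $F_k$ be the cycle on $0,1,\dots,k$ in which the edge $\{k,0\}$ has weight $p-k$ and the other edges have weight 1. Thus $F_{p-1}$ is the unweighted $p$-cycle. Let $F_1$ consist of an edge of weight $p-1$ and a loop of weight 1 at one of its ends. Each $F_k$ has a closed walk $\omega_k$, indexed by $\mathbb Z_p$, that uses every edge as many times as its weight.

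Choose independent uniform $s_k\in\mathbb Z_p$ and put $X(s)=(\omega_k(s_k+s))_k$. The nodes of $G_p$ are the possible tuples, and

$$w_{ab}=\tfrac12\mathbb P\big(X(0)=a,\,X(1)=b\big)+\tfrac12\mathbb P\big(X(0)=b,\,X(1)=a\big).$$

There are no loops, since the coordinate $k=p-1$ always changes. The degrees equal $\mu$, which is the law of $X(0)$ and is a product measure. On functions of coordinate $k$ alone, $D^{-1}W$ acts as the random walk on $F_k$.

Every cut misses one of the $p$ steps of $X$, so $\gamma\ge1/p$. Apply the least eigenvalue of the $p$-cycle to $s\mapsto f(X(s))$ and average. This gives $Q\succeq\sin^2(\pi/2p)\,I$. The coordinates of the unit vectors

$$\Big(\cos\frac{(p-1)\pi a_{p-1}}p,\ \sin\frac{(p-1)\pi a_{p-1}}p\Big)$$

are eigenvectors for this value. By (3), $q$ is constant and equal to $\varepsilon_0=\sin^2(\pi/2p)$.

For even $k\le p/2$, let $\theta\in(0,\pi/2k)$ solve $(p-k)\tan\theta\tan k\theta=1$. Consider the following function of coordinate $k$:

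$$y_k(j)=(-1)^j\,\frac{\sin((2j-k)\theta)}{\sin k\theta},\qquad 0\le j\le k.$$

It satisfies $D^{-1}Wy_k=-\cos(2\theta)\,y_k$. For $0<j<k$ this is the addition formula, and for $j\in\{0,k\}$ it is the equation defining $\theta$. So $y_k$ is an eigenvector of $Q$ with eigenvalue $t_k=\sin^2\theta$. Since $\tan k\theta\ge k\tan\theta$,

$$t_k\le\frac1{k(p-k)}.$$

If $k=o(p)$, then $k\theta\le\sqrt{k/(p-k)}\to0$, and so $t_k\sim1/(kp)$.

By concavity, $|2j/k-1|\le|y_k(j)|\le1$. Each value $0<j<k$ has mass $1/p$. Hence the squared distance from $y_k$ to a nearest sign vector is at most

$$\frac1p\sum_{j=1}^{k-1}\big(1-|2j/k-1|\big)^2=\frac1p\Big(\frac k3+\frac2{3k}\Big)\le\frac{k+1}{3p}.\tag{8}$$

For $8/p^2\le t\le1/p$, put $\ell=1/(pt)$ and let $k$ be the least even integer with $k\ge\ell(1+2\ell/p)$. Then $k\le\frac54\ell+2\le p/2$. As $\ell\le p/8$, we also have $k(p-k)\ge\ell p$, so $t_k\le t$. Since $S=Q-\varepsilon_0I$, (8) gives

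$$h(t)\le\frac1{3p^2t}+\frac2{3p^4t^2}+\frac1p.\tag{9}$$

For larger $t$ we use $F_1$. Let $x$ be $+1$ at its looped node and $-1$ at the other. Then $\langle x,\mathbf 1\rangle=\langle x,Qx\rangle=1/p$. So $y_1=x-\frac1p\mathbf 1$ is an eigenvector of $Q$ with eigenvalue $t_1=1/(p+1)$, and

$$h(t)\le p^{-2}\qquad(t\ge1/p).\tag{10}$$

Finally $h\le1$ on $[0,8/p^2]$. Integrating these three estimates proves the lemma. ∎

A nonconstant optimal diagonal can move one of the eigenvectors $y_k$ into the kernel. This accounts for the larger constant.

**Lemma 4.2.** *For large odd $p$ there is a graph $G'_p$ with*

$$\gamma(G'_p)\ge\frac{1-o(1)}p,\qquad\bar\varepsilon(G'_p)\le\frac{\ln p+O(1)}{9p^2}.$$

*Proof.* Unprimed notation refers to $G_p$. The vectors $y_k$ are orthogonal to $\mathbf 1$. They are also mutually orthogonal, since they depend on independent coordinates.

Let $k_0$ be the least even integer with $k_0\ge p^{1/3}$, and let $y=y_{k_0}$. Its eigenvalue for $S$ is $s=t_{k_0}-\varepsilon_0\sim p^{-4/3}$, and $\|y\|\to1$ by (8). Put

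$$\nu=p^{-2},\qquad\beta=\frac{\nu\|y\|^2}{2s}\sim\tfrac12p^{-2/3},\qquad\sigma=(1,1,-1,-1).$$

Add four nodes $c=1,\dots,4$ to $G_p$, with the nonnegative weights

$$w_{ca}=\nu\mu_a(1+\sigma_cy_a),\qquad w_{cc'}=\nu(1+\beta\sigma_c\sigma_{c'})\quad(c\neq c').$$

Keep the old diagonal on the old nodes and put $\nu(1+\beta)$ on the new ones. Call the resulting matrix $M'$.

Consider a vector $(f,g)$ with $g\in\mathbb R^4$, and write $g_+=\sum_cg_c$ and $g_-=\sum_c\sigma_cg_c$. Completing squares, the quadratic form of $M'$ is

$$\Big[2\langle f,Sf\rangle-\nu\langle f,\mathbf 1\rangle^2-2s\frac{\langle f,y\rangle^2}{\|y\|^2}\Big]+\nu\big(g_++\langle f,\mathbf 1\rangle\big)^2+\nu\beta\Big(g_-+\frac{\langle f,y\rangle}\beta\Big)^2.$$

The bracket is nonnegative, because $\mathbf 1$ and $y$ are orthogonal eigenvectors of $S\succeq0$ with eigenvalues $1-\varepsilon_0\geq\nu/2$ and $s$. Thus $M'\succeq0$.

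The form vanishes when $f\in\ker S$ and $g$ is a multiple of $(1,-1,1,-1)$. So the unit vectors of Lemma 4.1, extended by $e,-e,e,-e$ for any unit vector $e$, satisfy (3). The chosen diagonal is therefore optimal.

The old degrees are multiplied by $1+4\nu$, and the new nodes have degree $\nu(4-\beta)$. The total weight grows by a factor $1+O(\nu)$. It follows that $\gamma(G_p')\ge(1-O(\nu))/p$ and $\varepsilon_0(G'_p)=O(p^{-2})$. The masses of the old nodes do not increase, and the new nodes have mass $O(\nu)$.

The form also vanishes at $\big(y,\,-\sigma\|y\|^2/(4\beta)\big)$. By (8), this kernel vector gives

$$h'(t)=O\big(k_0/p+\nu/\beta^2\big)=O(p^{-2/3})\qquad\text{for all }t\ge0.$$

So the interval $[0,2p^{-4/3}]$ contributes $O(p^{-2})$ to $\int h'$.

For $k\ne k_0$, orthogonality shows that $(y_k,0)$ is an eigenvector of $S'$, with eigenvalue $(t_k-\varepsilon_0)/(1+4\nu)\le t_k$. When $t\ge2p^{-4/3}$, the index used in (9) or (10) is smaller than $k_0$. Both estimates then hold for $h'$ with an extra term $O(\nu)$. Therefore

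$$\bar\varepsilon(G'_p)\le O(p^{-2})+\int_{2p^{-4/3}}^{1/p}\frac{dt}{3p^2t}=\frac{\ln p+O(1)}{9p^2}.\qquad∎$$

*End of the proof of Proposition 1.1.* Let $C$ bound the $O(1)$ terms above. Given $\varepsilon$, take the least odd $p\geq3$ with $(\ln p+C)/(3p^2)<\varepsilon$. Then $\ln p\sim\frac12\ln(1/\varepsilon)$ and $p^{-2}\sim6\varepsilon/\ln(1/\varepsilon)$. Lemma 2.2 turns $G_p$ into an unweighted regular graph $H$ with constant optimal diagonal, $\varepsilon(H)\le\varepsilon$ and $\gamma(H)\ge(1-o(1))/p$. The same argument with $G'_p$, and with 9 in place of 3, gives an unweighted regular graph and the constant 18. ∎

## 5 On irregular graphs and other diagonals

By Lemma 2.1, splitting nodes changes neither $w^*$ nor $U_{SDP}$. It can nevertheless cancel the whole improvement of $UA$ over $U_{SDP}$.

**Lemma 5.1.** *Let $K$ be the largest eigenvalue of $M$, let $R\ge2$ be an integer, and let $m_i=R^i$. Then*

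$$U_{SDP}(G)-\frac{Kn^2}R\le UA(G^m)\le U_{SDP}(G).$$

*Proof.* We have $u_i\le K$. By Lemma 2.1, all eigenvalues of $M^m$ are at most $K/m_1$, so $d(t)=0$ for $t\ge K/m_1$.

Put $m_{n+1}=\infty$ and let $K/m_{k+1}\le t<K/m_k$ with $1\le k\le n$. Then $\mathcal E_t$ contains the lift of the $k$-th column of $Z$. It also contains every zero-sum vector supported in a class $C_j$ with $j>k$.

Choose a sign vector equal to 1 on $C_1,\dots,C_k$, whose mean on each $C_j$ with $j>k$ is within $1/m_j$ of $z_{jk}\in[-1,1]$. Since $z_{kk}=1$, the class $C_k$ contributes no error, and

$$d(t)^2\le\sum_{j<k}4m_j+\sum_{j>k}\frac1{m_j}\le4nR^{k-1}.$$

The $k$-th interval has length at most $K/R^k$. Summing over $k$ gives $\int_0^\infty d(t)^2dt\le4Kn^2/R$, and (4) concludes the proof. ∎

*Proof of Proposition 1.2.* Since $UA\le U_{SDP}$, the results of [7] give $w^*/UA\ge\alpha_{GW}$ and $\Gamma(\varepsilon)\le(\frac2\pi+o(1))\sqrt\varepsilon$.

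Conversely, let $G$ be any graph and $\delta>0$. Approximate its weights by rationals, then apply Lemma 5.1 and part 1 of Lemma 2.2. This yields an unweighted graph $H$ with

$$\varepsilon(H)<\varepsilon_0(G)+\delta,\qquad|\gamma(H)-\gamma(G)|<\delta.$$

Odd cycles have $\gamma=1/p$ and $\varepsilon_0=\sin^2(\pi/2p)$, which gives the lower estimate on $\Gamma$. Feige and Schechtman [6] constructed graphs with $w^*/U_{SDP}$ arbitrarily close to $\alpha_{GW}$, which gives the ratio. ∎

*Proof of Proposition 1.3.* The right inequality is (1). For the left one, let $A=D^{-1}W$, which is symmetric with spectrum in $[-1,1]$. After scaling, the new graph has $2n$ nodes and total weight $2n$, and its perturbed matrix is

$$\begin{pmatrix}A-\frac34I&A\\A&A+\frac34I\end{pmatrix}.$$

Each eigenvalue $\lambda$ of $A$ gives two eigenvalues $\lambda\pm r$, where $r=\sqrt{\lambda^2+9/16}$. The upper one is at least $\frac14$. The lower one is at least $-\frac94$, and it is below $-\frac34$ only if $\lambda<0$. The unit eigenvector $(\xi,\xi')$ of the $2\times2$ block for the lower eigenvalue has $\xi^2=\frac12+\frac3{8r}$ and $\xi'^2=\frac12-\frac3{8r}$.

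Let $(x,x')$ be a sign vector, and let $a,a'$ be the coefficients of $x,x'$ on a Euclidean unit eigenvector of $A$ for $\lambda$. By Cauchy–Schwarz,

$$\tfrac12(\xi a+\xi'a')^2\le\psi(\lambda)\big(\tfrac23a^2+\tfrac13a'^2\big),\qquad\psi(\lambda)=\frac98-\frac9{32r}.$$

The function $r(r+\frac54)$ is convex in $\lambda$. Checking $\lambda=0$ and $\lambda=\pm1$ shows that it is at most $\frac{25}{16}(1+|\lambda|)$. Hence

$$\psi(\lambda)=\frac9{10}-\frac9{40}\cdot\frac{1-\lambda^2}{r(r+\frac54)}\le\frac9{10}-\frac{18}{125}(1-|\lambda|).$$

Now sum over an eigenbasis of $A$. We have $\sum a^2=n$ and $\sum(1+\lambda)a^2=n+x^tAx\ge2\gamma n$, and likewise for $a'$.

For $t<\frac14$, only lower eigenvalues occur in $\mathcal E_t$. Since $\psi\le\frac9{10}$, we get $d(t)^2/(2n)\ge\frac1{10}$.

For $t<-\frac34$, only terms with $\lambda<0$ occur. The function $\frac9{10}-\frac{18}{125}(1+\lambda)$ dominates $\psi$ on $[-1,0]$ and is positive on $[0,1]$. So $d(t)^2/(2n)\ge\frac1{10}+\frac{36}{125}\gamma$.

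Using (2) with $t_0=-\frac94$, we conclude that

$$1-\frac{U(u)}{w(E)}\ge\frac12+\frac14\Big(-\frac94+\frac52\cdot\frac1{10}+\frac32\cdot\frac{36}{125}\gamma\Big)=\frac{27}{250}\gamma\ge\frac\gamma{10}.\qquad∎$$

Apply this to the regular graphs built from $G_p$. By Lemma 2.1, splitting each node in two does not increase $\varepsilon(G)$. The optimal semidefinite diagonal then certifies an uncut fraction of only $O(p^{-2}\ln p)$, while the diagonal of Proposition 1.3 certifies $(1-o(1))/(10p)$. So the former can be worse than the latter by an unbounded factor.

## 6 Perspectives

Propositions 1.1 and 1.2 settle the worst case, as $\varepsilon\to0$, for the diagonal used in [2]. They do not settle it for $\inf_uU(u)$. The guarantees of Section 3 apply to that stronger bound, but our extremal examples need not. We do not know whether $w(E)-\inf_uU(u)$ is within a constant factor of $w(E)-w^*$ on every regular graph, without splitting nodes. Nor do we know whether the constant 6 is attained by vertex-transitive graphs.
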